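\documentclass{amsart}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem*{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\renewcommand{\theproposition}{\Alph{proposition}}
\newtheorem*{definition}{Definition}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\opp}{\mathrm{opp}}

\begin{document}

\title[]{Synchronization of Kuramoto oscillators\\ in Randomly Thinned Dense Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $G$ be a graph on $n$ vertices with adjacency matrix $(a_{vw})$ and let
$$ f_G(\theta_1,\dots,\theta_n)=\sum_{v,w=1}^n a_{vw}\cos(\theta_v-\theta_w).$$
Lu \& Steinerberger proved that all local maxima of $f_G$ are global if every degree is at least $0.7889(n-1)$. Huang and O'Keeffe recently found the best possible constant, $\mu_c=0.6929077\dots$ We show that any constant $\mu>\mu_c$ gives a much stronger conclusion. If the edges of $G$ are deleted one at a time in random order then, with high probability, all local maxima remain global, and the Kuramoto flow remains globally synchronizing, up to the moment at which a vertex becomes isolated. Only $O(n\log n)$ edges are left at that moment. For every $\mu<\mu_c$ there are graphs for which the conclusion fails during this entire process.
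\end{abstract}
\maketitle

\section{Introduction}
Let $G=(V,E)$ be a simple graph on $n$ vertices with adjacency matrix $(a_{vw})$, and let $\T=\R/2\pi\mathbb{Z}$. This paper is about the local maxima of the function $f_G:\T^n\to\R$,
$$ f_G(\theta_1,\dots,\theta_n)=\sum_{v,w=1}^n a_{vw}\cos(\theta_v-\theta_w).$$
If $G$ is connected, the global maxima are the constant configurations. A large minimum degree is known to rule out all other local maxima, and we ask how much more it implies.
\begin{quote}
\textbf{Question.} Suppose that a network is dense enough to force synchronization. How many of its links can fail at random before synchronization is lost?
\end{quote}

The word `synchronization' refers to the gradient flow of $f_G/2$, which is the Kuramoto model
$$ \frac{d\theta_v}{dt}=\sum_{w=1}^n a_{vw}\sin(\theta_w-\theta_v).$$
The graph is \emph{globally synchronizing} if almost every trajectory converges to a constant configuration. Let $\mu_c$ be the infimum of all $\mu$ for which minimum degree $\mu(n-1)$ excludes nonconstant local maxima. Taylor \cite{taylor} proved $\mu_c\le0.9395$. This was lowered to $0.7929$ by Ling, Xu \& Bandeira \cite{ling}, to $0.7889$ by Lu \& Steinerberger \cite{lu}, to $3/4$ by Kassabov, Strogatz \& Townsend \cite{kst}, and below $3/4$ by Lepsveridze \& Zhang \cite{lz}. In the other direction, ring networks give $\mu_c>0.68$ (see \cite{taylor}), Canale \cite{canale} reached $11/16$, and O'Keeffe \cite{ok1} reached an algebraic number $0.6929077\dots$ Finally, Huang \cite[Theorem 1.1]{huang} and O'Keeffe \cite[Theorem 1]{ok2} proved, independently and with computer assistance, that
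\begin{equation}\label{dense}
\begin{gathered}
\mu_c=0.6929077\dots,\ \text{and every graph of minimum degree at least }\mu_c(n-1)\\
\text{has only constant local maxima and is globally synchronizing.}
\end{gathered}
\end{equation}

A second line of work concerns random subgraphs of the complete graph. After earlier results in \cite{ling,kst2}, Abdalla, Bandeira, Kassabov, Souza, Strogatz \& Townsend \cite{abdalla} showed that $G(n,p)$ is globally synchronizing for $p\ge(1+\varepsilon)(\log n)/n$. Jain, Mizgerd \& Sawhney \cite{jms} showed that the random graph process synchronizes as soon as it is connected. McRae \cite{mcrae} derived both this and the bound $3/4$ from a spectral criterion.

The constant in \eqref{dense} cannot be improved, so we improve the conclusion. Give the edges of $G$ independent labels, uniform in $[0,1]$, and let $G_p$ be the spanning subgraph formed by the edges with label at most $p$. As $p$ decreases from $1$ to $0$, the edges of $G=G_1$ disappear in random order.

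\begin{theorem}
\textup{(a)} Let $\mu>\mu_c$, and let $G$ be a graph on $n$ vertices in which every degree is at least $\mu(n-1)$. With probability tending to $1$ as $n\to\infty$, uniformly in $G$, the following holds simultaneously for all $p\in[0,1]$: if $G_p$ has no isolated vertex, then every local maximum of $f_{G_p}$ is constant and $G_p$ is globally synchronizing.

\textup{(b)} Let $\mu<\mu_c$. For all large $n$ there is a graph $G$ on $n$ vertices in which every degree is at least $\mu(n-1)$ and for which, with probability tending to $1$, every $G_p$ without isolated vertices has a local maximum that is not global.
\end{theorem}

An isolated vertex cannot synchronize with anything, so the range of $p$ in (a) is optimal. It contains all $p\ge1.45(\log n)/n$. The case $G=K_n$ is the theorem of \cite{jms}. The question is modeled on the robust form of Dirac's theorem due to Krivelevich, Lee \& Sudakov \cite{kls}.

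The difficulty lies in the range $\mu_c<\mu\le3/4$, where the property in \eqref{dense} does not survive small perturbations. Take four equal cliques, indexed by $\mathbb{Z}/4$, join consecutive cliques completely, and add four vertices adjacent to everything. The minimum degree is $3n/4$. Now delete all edges at the $j$th added vertex except those to the cliques $j$ and $j+1$. Putting clique $j$ at angle $j\pi/2$ and the $j$th added vertex at $j\pi/2+\pi/4$ gives a local maximum: it is critical by symmetry, no edge is obtuse, and the acute edges form a connected graph. Fewer than $2n$ edges were deleted, and the adjacency matrix moved by $O(\sqrt n)$ in operator norm, which is the size of the random fluctuation of $G_{1/2}$. Spectral concentration alone therefore cannot prove (a).

The main idea is to show that a nonconstant local maximum for $G_p$ could be used to build one for a \emph{different, dense} graph whose minimum degree is too large for the definition of $\mu_c$. We do not reprove \eqref{dense}. It enters only through the value of $\mu_c$ and in the range where $p$ is close to $1$. Our argument uses compactness and gives no explicit bound on $n$, and it leaves open what happens at $\mu=\mu_c$.

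\section{Proof}
\subsection{Ingredients.} We call a configuration on a graph \emph{stable} if it satisfies the first and second order conditions for a maximum,
\begin{equation}\label{stable}
\sum_{vw\in E}\sin(\theta_w-\theta_v)(\psi_w-\psi_v)=0,\qquad \sum_{vw\in E}\cos(\theta_w-\theta_v)|\psi_w-\psi_v|^2\ge0
\end{equation}
for all $\psi:V\to\R$. The second condition then holds for vector-valued $\psi$ as well. If all stable configurations are constant, then the graph is globally synchronizing. This is a standard consequence of \L ojasiewicz's theorem and the center-stable manifold theorem, see \cite[\S1]{abdalla}.

We need four propositions. The first three are about weighted limits of dense graphs.

\begin{definition}
A \emph{model} consists of a standard probability space $(\Omega,\nu)$, a measurable phase $\theta:\Omega\to\T$ and a bounded symmetric kernel $W\ge0$. Its edge measure is $\sigma=W\,\nu\otimes\nu$, the degree of $x$ is $\int W(x,y)\,d\nu(y)$, and its \emph{connectivity} is the essential infimum of the degrees divided by $\|W\|_\infty$. The model is \emph{stable} if
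$$\int W(x,y)e^{i(\theta_y-\theta_x)}\,d\nu(y)=\kappa(x)$$
is real and nonnegative almost everywhere, and
$$ Q(\psi)=\frac12\int\cos(\theta_y-\theta_x)(\psi_y-\psi_x)^2\,d\sigma\ge0\qquad\text{for all real }\psi\in L^2(\nu).$$
It is \emph{strictly stable} if, in addition, $\operatorname{ess\,inf}\kappa>0$ and $Q$ vanishes only on constants.
\end{definition}

The operator of $Q$ is multiplication by $\kappa$ minus a compact operator. In a strictly stable model we therefore have $Q(\psi)\ge c\|\psi\|_2^2$ for some $c>0$ and all $\psi$ of mean zero.

Throughout, $V$ carries the uniform probability measure. The size $|S|$ of a set, integrals, inner products and the norms $\|\cdot\|=\|\cdot\|_2$ and $\|\cdot\|_1$ refer to it. We write $A$ for the adjacency matrix of $G$ divided by $n$.

\begin{proposition}\label{real}
Suppose that a strictly stable model has nonconstant phase and connectivity greater than $\mu$. Then there are $\eta>0$ and, for all large $n$, graphs $G$ on $n$ vertices of minimum degree at least $\mu(n-1)$ with the following property. For every real symmetric $B$ with $\|B-A\|\le\eta$, the function $\theta\mapsto\langle e^{i\theta},Be^{i\theta}\rangle$ on $\T^n$ has a local maximum that is not global. In particular, a strictly stable model with nonconstant phase has connectivity at most $\mu_c$.
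\end{proposition}

\begin{proof}
Normalize $\|W\|_\infty=1$ and pull the model back to $[0,1]$ by a measure-preserving map. It remains strictly stable because $Q(\psi)=Q(\bar\psi)+\int\kappa(\psi-\bar\psi)^2$, where $\bar\psi$ is the conditional expectation on the original space.

For unimodular $g$ put $f_W(g)=\langle g,Wg\rangle$, and let $g_0=e^{i\theta}$. We have $f_W(g_0)<f_W(1)$, since otherwise $Q(\cos\theta)=Q(\sin\theta)=0$. Let $r(g)$ be the $L^2$ distance from $g$ to the set of rotations of $g_0$. After rotating $g$, the distance is attained at $g_0$, so that $g=g_0e^{iu}$ with $\int\sin u=0$. Now $g-g_0=ig_0\sin u-g_0(1-\cos u)$ and $\|1-\cos u\|_1=r^2/2$. Using $Wg_0=\kappa g_0$, we get
\begin{align*}
f_W(g)-f_W(g_0)&=-\int\kappa|g-g_0|^2+\langle g-g_0,W(g-g_0)\rangle\\
&=-Q(\sin u)-\int\kappa(1-\cos u)^2+O(r^3).
\end{align*}
Hence there are $c,r_0>0$ with $f_W(g)\le f_W(g_0)-c\,r(g)^2$ whenever $r(g)\le r_0$.

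Identify $V$ with $n$ equal subintervals of $[0,1]$, and join $v\ne w$ independently, with probability equal to the average of $W$ over $v\times w$. With high probability all degrees are at least $\mu(n-1)$, by Chernoff's bound, and the step kernel of this graph tends to $W$ in operator norm, by \eqref{LR} below. Thus $|\langle g,Bg\rangle-f_W(g)|\le\eta+o(1)$ for unimodular step functions $g$, and some of these have $r(g)=o(1)$. If $\eta$ is small, the maximum of $\langle g,Bg\rangle$ over those with $r(g)\le r_0$ is attained where $r(g)<r_0$, and it is less than $\langle1,B1\rangle$. For the last assertion take $B=A$.
\end{proof}

Call a model on $\Omega=\T$ with $\theta_x=x$ a \emph{square} if $\nu$ consists of four atoms, consecutive ones being $\pi/2$ apart. In a stable square, opposite atoms are not joined, and all four pairs of consecutive atoms have the same edge mass. Squares were identified as the obstruction at $3/4$ in \cite{kst}, and the certificates of \cite{huang,ok2} show that above $\mu_c$ they are the only nonconstant stable configurations on finite graphs. We need such a statement for arbitrary measures, and obtain it by perturbation.

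\begin{proposition}\label{class}
Consider a stable model on $\Omega=\T$ with $\theta_x=x$, with $W\le1$, and with degrees at least $\mu>2/3$. If $\nu$ is not a point mass and the model is not a square, then for every $\mu'<\mu$ there is a strictly stable model with nonconstant phase and connectivity greater than $\mu'$.
\end{proposition}

\begin{proof}
\textit{Part 1: The circulation.} Write $x\to z$ if $z-x\in(0,\pi)$ modulo $2\pi$. All arcs are oriented counterclockwise. Integrating $\operatorname{Im}\kappa=0$ over an arc $(s,s']$ shows that
$$ J=\int_{x\to z,\ s\in[x,z)}\sin(z-x)\,d\sigma(x,z)$$
does not depend on $s$. Suppose that $J=0$. Integrating over $s$, we see that almost every edge joins equal or antipodal points. Since degrees exceed $1/2$, the measure $\nu$ lives on one antipodal pair. By $Q\ge0$ the two points are not joined, so $\nu$ is a point mass. Hence $J>0$.

\textit{Part 2: Rerouting edges.} Consider triples $x$, $y=x+\alpha$, $z=y+\beta$ with $\alpha,\beta\ge0$ and $\alpha+\beta\le\pi$, and write $[xy]=\delta_{(x,y)}+\delta_{(y,x)}$. Let $\Gamma$ be the integral of
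$$ \sin\beta\sin(\alpha+\beta)\,[xy]+\sin\alpha\sin(\alpha+\beta)\,[yz]-\sin\alpha\sin\beta\,[xz]$$
over these triples with respect to $d\sigma(x,z)\,d\nu(y)$. For small $\varepsilon>0$ put $\sigma'=\sigma+\varepsilon\Gamma$. Its density satisfies $(1-\varepsilon)W\le W'\le1+4\varepsilon$, so the new connectivity exceeds $\mu'$. By the addition formulas, a triple contributes the real numbers $\sin^2\beta$, $\sin^2(\alpha+\beta)$ and $\sin^2\alpha$ to $\kappa$ at $x$, $y$ and $z$ respectively. So $\kappa'$ is real and, by Cauchy--Schwarz,
$$\kappa'(y)\ge\varepsilon\int_{x\to z,\ y\in[x,z)}\sin^2(z-x)\,d\sigma\ge\varepsilon J^2.$$
The same formulas give
$$ Q'(\psi)=Q(\psi)+\varepsilon\int\big|(\psi_y-\psi_x)\sin\beta-e^{i(\alpha+\beta)}(\psi_z-\psi_y)\sin\alpha\big|^2\,d\sigma(x,z)\,d\nu(y).$$

\textit{Part 3: The null vectors.} Suppose that $Q'(\psi)=0$. Then $Q(\psi)=0$ and the last integrand vanishes almost everywhere. This has two consequences. First, $\psi_x=\psi_z$ on almost every antipodal edge, because $\nu$ does not live on an antipodal pair. Second, for almost every edge $x\to z$ with $\nu((x,z))>0$,
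\begin{equation}\label{span}
\psi_x=\psi_y=\psi_z\qquad\text{for almost every }y\in(x,z).
\end{equation}
The support of $\nu$ has countably many gaps. Up to a null set, $\psi$ can therefore change only along edges $x\to z$ of positive mass that join two consecutive atoms. Call such an edge a \emph{cut} if $\psi_x\ne\psi_z$. Call it a \emph{bridge} if almost no other edge $x'\to z'$ passes over the gap $(x,z)$. By \eqref{span}, every cut is a bridge. A bridge of length $\ell$ has mass $J/\sin\ell$, so there are finitely many bridges, and its weight in $Q$ is $J\cot\ell$.

We claim that no cut is obtuse. Since $Q\ge0$ and $Q(\psi)=0$, the operator of $Q$ annihilates $\psi$. At an atom this says that $(\psi_z-\psi_x)\cot\ell$ has the same value on the incoming and on the outgoing cut, a missing cut counting as zero. If one cut is obtuse, this value is nonzero, so the cuts go all the way around the circle and $\nu$ consists of finitely many atoms, say $k$. Testing $Q$ on the indicator of the arc between two bridges gives $\cot\ell+\cot\ell'\ge0$, that is, $\ell+\ell'\le\pi$. All other cuts are thus acute, and $\psi$ is strictly monotone along them. So $\psi$ is injective and there are no antipodal edges. Each atom is then joined only to itself and its two neighbors, the $k$ degrees add up to at most $3$, and $k\le4$. But then the lengths of the cuts add up to less than $\pi+\pi/2+\pi/2$, which is absurd.

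It now follows from $0=Q(\psi)=J\sum_{\text{cuts}}(\psi_z-\psi_x)^2\cot\ell$ that all cuts have length $\pi/2$. Let $r$ be the number of bridges of length $\pi/2$. Then $r\le3$, because the model is not a square. Almost every point that is not an end of one of these bridges has all its neighbors in its own level set of $\psi$, which thus has mass above $1/2$. So $\psi$ takes one value $c$ at almost all such points. If $r\ge1$, removing the $r$ gaps leaves $r$ closed arcs, which we call \emph{blocks}. Let $[a,b]$ be a block with $a\ne b$. The pull of the bridge at $a$ is balanced by edges from $a$ into $(a,b]$, and these are not cuts. If $\nu((a,b))=0$ this gives $\psi_a=\psi_b$. Otherwise it gives $\psi_a=c$, where we use \eqref{span} for an edge $a\to b$, and likewise $\psi_b=c$. Hence every null vector of $Q'$ is constant on each block. If $r\le1$, the new model is strictly stable and we are done.

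\textit{Part 4: Stretching the blocks.} Let $r\in\{2,3\}$. Testing $Q$ on the indicator of a block shows that no antipodal edges leave it. So the $r$ bridges are the only edges between blocks. The rerouting preserves this fact and the masses of these bridges. Thus $Q'$ is a sum of forms on the blocks, each vanishing only on constants. On a block $[a,b]$ with $a\ne b$, the operator $H$ of this form is invertible on $L^2$ functions of mean zero. It is also invertible on $L^\infty$ functions of mean zero, since $\kappa'\ge\varepsilon J^2$ and its integral part maps $L^2$ to $L^\infty$. Consider the equation
$$\int_{[a,b]}W'(x,y)\sin(\theta_y-\theta_x)\,d\nu(y)=(J+s)\Big(\frac{\one_{\{a\}}(x)}{\nu(\{a\})}-\frac{\one_{\{b\}}(x)}{\nu(\{b\})}\Big),\qquad x\in[a,b].$$
The phase $\theta_x=x$ solves it for $s=0$, and the derivative of the left side there is $-H$. The implicit function theorem in $L^\infty$ gives solutions for small $s$. Their derivative $\chi\neq0$ at $s=0$ satisfies $\chi_b-\chi_a=\langle\chi,H\chi\rangle>0$, so the block gets longer for small $s>0$.

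Since $r\le3$, at least one block is not a point. We can therefore rotate the stretched blocks so that all $r$ bridges have the same length $\ell<\pi/2$. Give each of them mass $(J+s)/\sin\ell$. All forces balance, the form on each block is still coercive modulo constants, and the bridges now have positive weight. For small $s$ this is the required model.
\end{proof}

The next proposition turns the definition of $\mu_c$ into test vectors near a square. Indices $j,k$ run over $\mathbb{Z}/4$. We are given the following data.
\begin{enumerate}
\item A finite probability space $\Omega=\Omega_0\sqcup\dots\sqcup\Omega_3$ with masses $\nu_x>0$ and $m_j=\nu(\Omega_j)$, and a symmetric kernel $W\ge0$ with $\sigma_{xy}=W_{xy}\nu_x\nu_y$. The kernel is positive on $\Omega_j\times\Omega_j$, it vanishes on $\Omega_j\times\Omega_{j+2}$, and it is \emph{balanced}: $\sigma(x,\Omega_{j+1})=\sigma(x,\Omega_{j-1})$ for $x\in\Omega_j$. The common value $J$ of the numbers $\sigma(\Omega_j,\Omega_{j+1})$ is positive.
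\item A function $\xi:\Omega\to\R$ with $\sum_{(j)}\sigma\nabla\xi=0$ for each $j$. Here $\nabla\xi=\xi_y-\xi_x$, the sum $\sum_{(j)}$ is over $(x,y)\in\Omega_j\times\Omega_{j+1}$, and $\sum_{\inn}$ will be over unordered pairs in the same class.
\item Finitely many \emph{outliers} $v$, each with a weight $\omega_v>0$, an angle $\theta_v$ and numbers $\beta_k(v)\ge0$ such that $\sum_k\beta_k(v)i^k=\tilde\kappa_ve^{i\theta_v}$ with $\tilde\kappa_v>0$.
\end{enumerate}
For vectors $P_j$, $z_x$, $q_v$ in a Euclidean space, put $\Delta_j=P_{j+1}-P_j$ and
\begin{align*}
\Psi(P,z,q)={}&\sum_{\inn}\sigma\big(|\nabla\xi|^2+|\nabla z|^2\big)-2\sum_j\sum_{(j)}\sigma\,\nabla\xi\,\langle\Delta_j,\nabla z\rangle\\
&+\sum_v\omega_v\sum_k\beta_k(v)\cos(k\pi/2-\theta_v)\,|P_k-q_v|^2 .
\end{align*}
By the condition on $\xi$, adding a constant to $z$ on one class does not change $\Psi$. For fixed $P$, the quadratic part is positive definite in the remaining variables, so the minimum over $(z,q)$ is attained.

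\begin{proposition}\label{test}
Suppose that for some $\Lambda$ we have $W\le\Lambda$ and $\beta_k(v)\le\Lambda m_k$, and that all degrees $\sum_yW_{xy}\nu_y$ and $\sum_k\beta_k(v)$ exceed $\Lambda\mu_c$. Then there are $P_0,\dots,P_3\in\R^3$ with $|\Delta_j|=1$ for all $j$ and $\min_{z,q}\Psi(P,z,q)\le0$.
\end{proposition}

The proof combines duality with a general form of the split square construction of O'Keeffe \cite{ok1}, see also \cite[\S3]{huang}.

\begin{proof}
Suppose not, and put $E=\sum_{\inn}\sigma|\nabla\xi|^2$. For scalar $P$, the quantity $\Phi(P)=\min_{z,q}\Psi-E$ is a quadratic form on the three-dimensional space $\R^4/\text{constants}$. We claim that there are $h_j\in\R$ such that
\begin{equation}\label{pd}
\sum_jh_j=E\qquad\text{and}\qquad\Phi+\sum_jh_j\Delta_j^2\ \text{ is positive definite.}
\end{equation}
Otherwise this affine space of forms can be separated from the open cone of positive definite forms. The separating functional is a nonzero positive semidefinite $3\times3$ matrix, so it is the sum of the evaluations at the coordinates of a nonconstant $P\in(\R^3)^4$. It is nonpositive on the affine space, which forces the $|\Delta_j|$ to be equal. After scaling they equal $1$, and then $\min_{z,q}\Psi(P,z,q)\le0$, contrary to our assumption.

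We now build a model depending on a small $\tau>0$. The graph formed by all pairs in the sets $\Omega_j\times\Omega_{j+1}$ is connected and carries the positive circulation $\nu_x\nu_y/(m_jm_{j+1})$. So there are numbers $\rho_{xy}>0$ on these pairs with
$$\sum_{y\in\Omega_j}\sigma_{xy}(\xi_y-\xi_x)+\sum_{y\in\Omega_{j+1}}\rho_{xy}-\sum_{y\in\Omega_{j-1}}\rho_{yx}=0\qquad(x\in\Omega_j).$$
Multiplying by $\xi_x$ and summing gives $-\sum_j\sum_{(j)}\rho\nabla\xi=E$. We can thus choose $s_j$ with
$$-\sum_{(j)}\rho\nabla\xi-J(s_{j+1}-s_j)=h_j.$$
Put $x\in\Omega_j$ at the angle $j\pi/2+\tau\xi_x+\tau^2s_j$, and add $\tau\rho$ to the edge masses. Add each outlier $v$ as a point of mass $\tau^2\omega_v$, joined to $\Omega_k$ with density $\beta_k(v)/m_k$. Place it in the direction of the weighted sum of the phase vectors of its neighbors, which is $\theta_v+O(\tau)$.

The force on each outlier is zero. By balance and the choice of $\rho$, the forces on $\Omega$ are $O(\tau^2)$, and they add up to zero. We cancel them by changing edge masses by $O(\tau^2)$ along a spanning tree of the graph above. The masses stay nonnegative because $\rho>0$. Now $\kappa$ is real, and it is positive for small $\tau$. With the new masses $\sigma^\tau$,
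$$\sum_{(j)}\sigma^\tau_{xy}\cos(\theta_y-\theta_x)=\tau^2h_j+O(\tau^3).$$
Write a scalar test function as $P_j+\tau z_x$ on $\Omega_j$, where $z$ has mean zero on each class, and as $q_v$ on the outliers. As quadratic forms in $(P,z,q)$,
$$\tau^{-2}Q\longrightarrow\Psi-E+\sum_jh_j\Delta_j^2\qquad(\tau\to0).$$
By \eqref{pd} the limit is positive definite modulo constants. For small $\tau$, after normalizing the total mass, we have a strictly stable model with nonconstant phase and connectivity above $\mu_c$. This contradicts Proposition \ref{real}.
\end{proof}

The last ingredient collects the properties of $G_p$. Put $d=pn$, let $B$ be the adjacency matrix of $G_p$ divided by $d$, and let $D=B\one$. We use the following result of Lei \& Rinaldo \cite[Theorem 5.2]{lr}. If a random graph has independent edges with probabilities at most $d/n$, where $d\ge c_0\log n$, then for every $r>0$ its adjacency matrix $M$ satisfies
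\begin{equation}\label{LR}
\|M-\mathbb{E}M\|\le C(r,c_0)\sqrt d\qquad\text{with probability at least }1-n^{-r}.
\end{equation}

We also need a small family of sets that depends on $G$ alone. Let $L=\lceil\log^2n\rceil$. The family $\mathcal{F}$ consists of $V$ and of the sets
$$\{v:\ v\text{ has at most }L/100\text{ neighbors in }I\text{ in the graph }G\},$$
where $I\subset V$ has at most $2L$ elements. It has $\exp(O(\log^3n))$ members. For large $n$ and every $S\subset V$, there is $S^*\in\mathcal{F}$ with
\begin{equation}\label{family}
\{A\one_S<1/200\}\subset S^*\subset\{A\one_S\le3/200\}.
\end{equation}
Indeed, let $I$ contain each element of $S$ independently with probability $L/n$. By Bernstein's inequality, with high probability $I$ has at most $2L$ elements and every $v$ has $L\,A\one_S(v)\pm L/200$ neighbors in $I$.

\begin{proposition}\label{random}
Let $\mu>0.68$, $p^*<1$ and $p_0=0.9(\log n)/n$. There are $c,C>0$ such that, if $G$ has minimum degree at least $\mu(n-1)$, then with probability $1-o(1)$ the following hold for all $p\in[p_0,1]$.
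\begin{enumerate}
\item[(R1)] $\|B-A\|\le Cd^{-1/2}$ and $D\le C$.
\item[(R2)] Any two vertices with $D<c$ have distance at least $3$ in $G_p$.
\item[(R3)] For every $S\in\mathcal{F}$, the set where $|(B-A)\one_S|>d^{-1/10}$ has size at most $d^{-2}$.
\item[(R4)] If $p\le p^*$, and $S,S',S''\in\mathcal{F}$ are disjoint with $\langle\one_S,A\one_{S'}\rangle\ge1/25$, then $|B\one_{S'}-B\one_{S''}|\ge cd^{-1/2}$ on a subset of $S$ of size at least $1/200$.
\end{enumerate}
\end{proposition}

\begin{proof}
With high probability any two labels differ by more than $n^{-5}$. Take a grid of $O(n^5)$ values of $p$, of mesh at most $n^{-5}$, that contains $p_0$, $p^*$ and $1$. Then every $G_p$ coincides with the graph at one of the two neighboring grid points. It suffices to treat the grid, with a little room in the constants. Property (R1) follows from \eqref{LR} and Chernoff's bound.

For (R2) let $p_1=200(\log n)/n$. If $p\ge p_1$, a given vertex has $D<1/3$ with probability at most $n^{-17}$. If $p\le p_1$, a vertex with $D<c$ has fewer than $200c\log n$ neighbors in $G_{p_0}$. Even if two potential neighbors are ignored, its expected degree in $G_{p_0}$ exceeds $0.61\log n$, so for small $c$ this has probability at most $n^{-0.6}$. The expected number of paths of length $1$ or $2$ in $G_{p_1}$ that join two such vertices is at most $(n^2p_1+n^3p_1^2)n^{-1.2}=o(1)$.

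For (R3) fix $S$, a set of $x=\lceil n/d^2\rceil$ vertices, and a sign for each of them. The signed sum of $d(B-A)\one_S$ over these vertices is a sum of independent centered variables bounded by $2$, of total variance at most $4xd$. By Bernstein's inequality it exceeds $xd^{0.9}/2$ with probability at most $\exp(-xd^{0.8}/40)$. There are at most $(2ed^2)^x$ choices of vertices and signs. Since $xd^{0.8}\ge n^{0.4}$, the union bound also covers $\mathcal{F}$ and the grid.

In (R4), at least $n/50$ vertices of $S$ have at least $n/50$ neighbors in $S'$ in the graph $G$. At these vertices the values of $d(B\one_{S'}-B\one_{S''})$ are independent, and each has variance at least $(1-p^*)d/50$. If $c$ is small, the Berry--Esseen theorem shows that each exceeds $2c\sqrt d$ in absolute value with probability at least $1/2$. The probability that fewer than $n/200$ do so is exponentially small in $n$.
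\end{proof}

\subsection{The Proof}
Propositions \ref{real} and \ref{class} will show that a stable configuration on $G_p$ is close either to a point or to a square. The second case is the main one. As the example in the introduction shows, a handful of vertices can stabilize a square, so all errors have to be small compared to $t^2$, where $t$ is the $L^2$ distance to the square. Randomness enters in two ways: it prevents $t$ from being too small, and it makes vertices with atypical neighborhoods too rare to matter. We borrow two devices from Lepsveridze \& Zhang \cite{lz}. The first order condition is used to cancel the linear terms between consecutive corners, and each vertex far from its corner gets its own test value. There will be two parameters, a small $\gamma$ and a large $K$, chosen in this order before $n\to\infty$.

\begin{proof}
Fix $\mu>\mu_c$ and $p^*<1$ with $p^*\mu>\mu_c$. Steps 1--6 prove the following deterministic claim: \emph{if $n$ is large, $p_0\le p\le p^*$, and $G_p$ satisfies \textup{(R1)--(R4)} and has no isolated vertex, then every stable configuration on $G_p$ is constant.}

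Suppose that we have a sequence of counterexamples $(G,G_p,\theta)$ with $n\to\infty$. We pass to subsequences freely. Sums over edges refer to $G_p$ and carry the weight $1/(nd)$, so that $\sum_{vw}(g_v+g_w)=\int Dg$. Testing \eqref{stable} on a single vertex gives
\begin{equation}\label{field}
(Be^{i\theta})(v)=\kappa_ve^{i\theta_v}\qquad\text{with }0\le\kappa_v\le D_v.
\end{equation}
Since $|Ag|\le\|g\|_1$ pointwise, (R1) gives
\begin{equation}\label{mixing}
\|Bg\|\le\|g\|_1+Cd^{-1/2}\|g\|,\qquad|\langle g,Bh\rangle|\le\|g\|_1\|h\|_1+Cd^{-1/2}\|g\|\|h\|.
\end{equation}

\textbf{Step 1: Passing to a Limit.} We may assume that the distributions of the phases converge weakly to a measure $\nu$ on $\T$, and that the measures $\frac1n\sum_{v,w}B_{vw}\delta_{(\theta_v,\theta_w)}$ converge weakly to a measure $\sigma$ on $\T^2$. Applying \eqref{mixing} to nonnegative continuous functions of the phase shows that $\sigma=W\nu\otimes\nu$ with $0\le W\le1$. The degrees are at least $\mu$, because $\|D-A\one\|\to0$. Tested against continuous functions of the phase, \eqref{stable} and \eqref{field} pass to the limit, so the limit is a stable model. By Propositions \ref{real} and \ref{class}, it is a point mass or a square.\\

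\textbf{Step 2: Excluding a Point Mass.} Put $\|g\|_D^2=\int Dg^2$ and $\vol(S)=\int_SD$. We first note that for $g,h\ge0$,
\begin{equation}\label{mixD}
\langle g,Bh\rangle\lesssim\int Dg\int Dh+d^{-1/2}\|g\|_D\|h\|_D .
\end{equation}
Let $S_0=\{D<c\}$. For functions vanishing on $S_0$ this follows from \eqref{mixing}. By (R2), $B\one_{S_0}$ vanishes on $S_0$ and is at most $1/d$ elsewhere, so $B\one_{S_0}\lesssim D/d$. Cauchy--Schwarz then gives $\langle g\one_{S_0},Bh\rangle\le\|g\|_D(\int h^2B\one_{S_0})^{1/2}\lesssim d^{-1/2}\|g\|_D\|h\|_D$. The same holds with $g$ and $h$ exchanged, and \eqref{mixD} follows.

Next, every $S$ with $|S|\le1/2$ satisfies $\langle\one_S,B\one_{V\setminus S}\rangle\gtrsim\vol(S)$. If $\vol(S)$ is below a small constant, this holds because \eqref{mixD} gives $\langle\one_S,B\one_S\rangle\le\vol(S)/2$. Otherwise $|S|\gtrsim1$, and the left side is at least $(\mu-1/2)|S|-o(1)$. Apply this to the level sets of $g^2$, where $g\ge0$ is supported on a set of size at most $1/2$. We get $\|g\|_D^2\lesssim\sum_{vw}|g_w^2-g_v^2|$, and by Cauchy--Schwarz, $\|g\|_D^2\lesssim\sum_{vw}(g_w-g_v)^2$. Splitting into positive and negative parts extends the last inequality to all $g$ with median zero.

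Suppose that $\nu$ is a point mass. After a rotation, the phases have representatives $\theta_v\in[-4,4]$ with median zero and $\|\theta\|\to0$. By \eqref{field},
$$D_v|e^{i\theta_v}-1|\le(D_v-\kappa_v)+|\kappa_ve^{i\theta_v}-D_v|\le2|\kappa_ve^{i\theta_v}-D_v|\le2(B|\theta|)(v).$$
Integrating over $S=\{|\theta|>1\}$ and using \eqref{mixD}, we obtain
$$\vol(S)\lesssim o(1)\vol(S)+d^{-1/2}\vol(S)^{1/2}\|\theta\|_D,$$
so that $\vol(S)\lesssim\|\theta\|_D^2/d$. Now take $\psi=\theta$ in the first condition of \eqref{stable}. An edge that avoids $S$ contributes at least $0.4(\theta_w-\theta_v)^2$. The other edges contribute bounded amounts and have total weight at most $\vol(S)$. Thus
$$\|\theta\|_D^2\lesssim\sum_{vw}(\theta_w-\theta_v)^2\lesssim\vol(S)\lesssim\|\theta\|_D^2/d .$$
Hence $\|\theta\|_D=0$. There are no isolated vertices, so $\theta$ is constant, a contradiction.\\

\textbf{Step 3: The Geometry near a Square.} From now on the limit is a square. Rotate each configuration so as to minimize the mean squared distance of the phases to $\frac\pi2\mathbb{Z}$. Assigning each vertex to a nearest corner gives a partition $V=C_0\sqcup\dots\sqcup C_3$, and we write
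$$\theta_v=j\pi/2+u_v,\quad|u_v|\le\pi/4\quad(v\in C_j),\qquad t=\|u\|\to0.$$
By minimality $\int u=0$. Whenever a vertex $v$ is under discussion, $j$ is the index of its corner. We have $|C_j|\to m_j>0$, and the weight of the edges between $C_j$ and $C_{j+1}$ tends to a number $J$ independent of $j$. The degree condition in the limit gives $m_j\le1-\mu$ and $\mu\le m_j+2J/m_j$. Taking $m_j\ge1/4$ and using $\mu>0.68$, we get $J\ge(2\mu-1)/8>1/25$.

We use $\sum_{\inn}$, $\sum_{(j)}$ and $\nabla$ for edges as we did for pairs, and $\sum_{\opp}$ for the edges between opposite corners. Note that $\sum_{vw}|\nabla u|^2\lesssim t^2$. We claim that
\begin{equation}\label{geometry}
\sum_{\opp}1\lesssim t^2,\qquad\Big|\sum_{(j)}\nabla u\Big|\lesssim t^2,\qquad t\lesssim\|u-\bar u\|,
\end{equation}
where $\bar u$ equals, on $C_j$, the mean $\bar u_j$ of $u$ over $C_j$.

Let $H_j=\sum_{(j)}\cos\nabla\theta=-\sum_{(j)}\nabla u+O(t^2)$. The first condition of \eqref{stable} with $\psi=u$ gives $\sum_j\sum_{(j)}\nabla u=O(t^2)$, so $\sum_jH_j=O(t^2)$. Edges between opposite corners have nonpositive cosine. The second condition, tested on the indicator of $C_{j+1}\cup\dots\cup C_k$, therefore gives $H_j+H_k\ge0$ for all $j\ne k$. Hence all these pair sums are $O(t^2)$, and so is each $H_j$. This is the second estimate. Adding the tests on the four indicators $\one_{C_j}$ gives $\sum_{\opp}\cos\nabla u\le\sum_jH_j$, which implies the first. Finally,
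$$\sum_{(j)}\nabla u=(J+o(1))(\bar u_{j+1}-\bar u_j)+O(\|u-\bar u\|).$$
Since $\int\bar u=0$, we get $\|\bar u\|\lesssim\|u-\bar u\|+t^2$, and the third estimate follows.

Put $b_k=B\one_{C_k}$. By \eqref{field} and \eqref{geometry},
\begin{equation}\label{approx}
\Big|\sum_kb_k(v)i^k-\kappa_ve^{i\theta_v}\Big|\le(B|u|)(v),\qquad\int_{C_j}b_{j+2}\lesssim t^2 .
\end{equation}
Taking the component orthogonal to $i^j$ in the first inequality gives
\begin{equation}\label{balance}
\|(b_{j+1}-b_{j-1})\one_{C_j}\|\lesssim t .
\end{equation}

\textbf{Step 4: Using the Randomness.} The sets $C_j$ depend on $G_p$, but they are very close to members of $\mathcal{F}$. Let $V_j=(C_{j+2})^*$ be given by \eqref{family}. These four sets are disjoint, since a vertex in two of them would have $A\one(v)\le2(1-\mu)+0.03+o(1)<0.675$. Let
$$M=\bigcup_j\{v\in C_j:\ A\one_{C_{j+2}}(v)\ge1/200\}.$$
Then $C_j\setminus V_j\subset M$ for all $j$, and by disjointness also $V_j\setminus C_j\subset M$. At a vertex of $M$, one of $b_{j+2}$ and $|(B-A)\one_{C_{j+2}}|$ is at least $1/400$. So \eqref{approx}, (R1) and \eqref{mixing} give
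$$|M|\lesssim t^2+1/d,\qquad\|B\one_M\|=o(t+d^{-1/2}),$$
and we have $|b_k-B\one_{V_k}|\le B\one_M$.

Since $\langle\one_{V_0},A\one_{V_1}\rangle\to J>1/25$, we may apply (R4) to $V_0,V_1,V_3$. Comparing with \eqref{balance} yields $d^{-1/2}\lesssim t+o(t+d^{-1/2})$, that is,
$$t^2\gtrsim1/d .$$
In particular $t>0$, $\|B\one_M\|=o(t)$ and $d^{-2}=o(t^2)$.

Fix $\gamma\in(0,1)$ so small that
$$\mu-2\gamma>\Lambda\mu_c,\qquad\text{where }\Lambda=1+3\gamma/\min_jm_j .$$
Let $X$ consist of the vertices with $B\one_M>\gamma/2$ and of the exceptional vertices in (R3) for the sets $V,V_0,\dots,V_3$. Then, for large $n$,
\begin{equation}\label{typical}
|X|=o(t^2),\qquad\text{and outside }X\text{ we have }b_k\le m_k+\gamma\text{ and }\sum_kb_k\ge\mu-\gamma.
\end{equation}

\textbf{Step 5: The Core and the Outliers.} We now produce the data for Proposition \ref{test}. Fix a large $K$. Implied constants may depend on $\gamma$ and on the limiting square, but not on $K$, and $o(1)$ refers to $n\to\infty$ with $K$ fixed. We write $\epsilon$ for any quantity that is $O(1/K)+o(1)$. Let
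$$T=\{|u|>Kt\},\qquad u^c=u\one_{V\setminus T}.$$
Since $|T|\le K^{-2}$, \eqref{mixing} shows that
\begin{equation}\label{tail}
\|g\|_1\le\|g\|/K\quad\text{and}\quad|\langle g,Bh\rangle|\le\epsilon\|g\|\|h\|\qquad\text{if $g$ is supported in }T.
\end{equation}

\textit{Part 1: The core.} The \emph{type} $x(v)$ of a vertex $v\in C_j$ is the pair $(j,\xi^0)$, where $\xi^0$ is $u^c_v/t$ rounded toward zero to a multiple of $1/K$. The number of types is bounded in terms of $K$. Along a subsequence, the sizes of the types converge to numbers $\nu_x$, and $\langle\one_x,B\one_y\rangle\to W^0_{xy}\nu_x\nu_y$ with $0\le W^0\le1$. Let $\Omega$ be the set of types with $\nu_x>0$. The kernel $W^0$ has degrees at least $\mu$, it vanishes between opposite classes by \eqref{geometry}, and it is balanced by \eqref{balance}. Let $W$ equal $W^0+\gamma$ on each $\Omega_j\times\Omega_j$ and $W^0$ elsewhere, and let $\sigma$ and $\sigma^0$ now denote the edge masses of $W$ and $W^0$.

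We have $\|t\xi^0-u\|_1\le2t/K$. By \eqref{geometry} the four numbers $\sum_{(j)}\sigma\nabla\xi^0$ are $O(1/K)$, and by balance their sum is zero. Adding constants of size $O(1/K)$ to $\xi^0$ on the four classes therefore gives a function $\xi$ with $\sum_{(j)}\sigma\nabla\xi=0$ for all $j$. It satisfies $|t\xi_{x(v)}-u^c_v|\lesssim t/K$ and $\|\xi\|_{L^2(\nu)}\lesssim1$. The last estimate in \eqref{geometry} becomes
\begin{equation}\label{margin}
\sum_{\inn}\nu_x\nu_y|\nabla\xi|^2+\frac{\|u\one_T\|^2}{t^2}\ge c_1-\epsilon,
\end{equation}
where $c_1>0$ does not depend on $K$.

\textit{Part 2: The outliers.} Let $R=\{|u|\ge1/K\}$. Then $|R|\le K^2t^2$, and $R\subset T$ for large $n$. Put $b'_k(v)=b_k(v)$, except that $b'_{j+2}(v)=0$ if $v\notin R$. Call $v\in T$ \emph{good} if
$$v\notin X,\qquad(B|u|)(v)\le\frac{\gamma|u_v|}{100},\qquad b_{j+2}(v)-b'_{j+2}(v)\le\frac{\gamma}{100},$$
and let $T_0$ be the set of good vertices. We bound the integral of $u^2$ over the vertices of $T$ that violate each condition. For the first it is $o(t^2)$. For the second it is at most $(100/\gamma)\langle|u|\one_T,B|u|\rangle\le\epsilon t^2$, by \eqref{tail}. The third fails only on a set of size $O(t^2)$, by \eqref{approx}, and there $|u|<1/K$. Hence
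\begin{equation}\label{bad}
\|u\one_{T\setminus T_0}\|^2\le\epsilon t^2 .
\end{equation}

Let $v$ be good. Passing from $b$ to $b'$ adds $(b_{j+2}-b'_{j+2})e^{-iu_v}$ to $\sum_kb_ki^ke^{-i\theta_v}$. By \eqref{approx}, the number $\sum_kb'_k(v)i^ke^{-i\theta_v}$ thus has real part at least $-\gamma/100$, and its imaginary part satisfies
$$r_v=\sum_kb'_k(v)\sin(k\pi/2-\theta_v),\qquad|r_v|\le\gamma|u_v|/50 .$$
Let $j'=j+\operatorname{sgn}u_v$ and define real numbers $\alpha,\alpha'$ by $(\gamma-ir_v)e^{i\theta_v}=\alpha i^j+\alpha'i^{j'}$. Since $|\sin u_v|\ge0.9|u_v|$ and $\cos^2u_v\ge1/2$,
$$0.9\gamma\cos u_v\le\alpha\le2\gamma,\qquad0.9\gamma|\sin u_v|\le\alpha'\le2\gamma .$$
Let $\beta(v)$ be obtained from $b'(v)$ by adding $\alpha$ to entry $j$ and $\alpha'$ to entry $j'$. Then $\sum_k\beta_k(v)i^k=\tilde\kappa_ve^{i\theta_v}$ with $\tilde\kappa_v\ge\gamma/2$. By \eqref{typical}, $\beta_k(v)\le\Lambda m_k$ and $\sum_k\beta_k(v)\ge\mu-2\gamma$. If $|P_j-P_{j'}|=1$, then for every $q$ the added weights contribute
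\begin{equation}\label{gain}
\begin{aligned}
\alpha\cos u_v\,|P_j-q|^2+\alpha'|\sin u_v|\,|P_{j'}-q|^2&\ge0.9\gamma\cos^2u_v\sin^2u_v\\
&\ge\gamma u_v^2/3+|u_vr_v| .
\end{aligned}
\end{equation}

\textit{Part 3: The test vectors.} For each $n$, apply Proposition \ref{test} to $(\Omega,\nu,W,\xi)$, taking the good vertices as outliers with $\omega_v=1/(nt^2)$. We obtain $P$ with $|\Delta_j|=1$ and a minimizer $(z,q)$ such that
\begin{equation}\label{negative}
\Psi(P,z,q)\le0 .
\end{equation}
Normalize $z$ to have mean zero on each class. Its Euler--Lagrange equation has the form $\sum_{y\in\Omega_j}W_{xy}\nu_y(z_x-z_y)=g_x$ for $x\in\Omega_j$, with $|g_x|\lesssim1+|\xi_x|$. Since $W\ge\gamma$ on $\Omega_j\times\Omega_j$, this gives first $\|z\|_{L^2(\nu)}\lesssim1$ and then a pointwise bound. Moreover $q_v=\tilde\kappa_v^{-1}\sum_k\beta_k(v)\cos(k\pi/2-\theta_v)P_k$, where the coefficients add up to $1$. Therefore
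\begin{equation}\label{sizes}
|z_x|\lesssim1+|\xi_x|,\qquad|q_v-P_j|\lesssim|u_v|+b_{j+2}(v).
\end{equation}
We set $z_x=0$ for the types outside $\Omega$.\\

\textbf{Step 6: Using the Hessian.} For $v\in C_j$ define vectors in $\R\times\R^3$ by
$$Y_v=\big(u^c_v,\ tz_{x(v)}\big),\qquad Z_v=\big(u_v\one_T(v),\ (q_v-P_j)\one_{T_0}(v)\big),\qquad U_v=Y_v+Z_v=(u_v,\zeta_v).$$
By \eqref{sizes} and \eqref{approx} we have $\|Y\|+\|Z\|\lesssim t$. Pointwise, $|Z|\lesssim1$ and $|Y|\lesssim Kt$ everywhere, and $|Y|\lesssim t$ on $T$. Add the first condition of \eqref{stable} with $\psi=u$ to the second with $\psi_v=P_j+\zeta_v$. Writing $v\in C_j$ and $w\in C_k$, we get
\begin{equation}\label{lagrange}
0\le\sum_{vw}F_{jk}(U_w-U_v),
\end{equation}
where
$$F_{jk}(\delta,\zeta)=\cos\big((k-j)\tfrac\pi2+\delta\big)\,|P_k-P_j+\zeta|^2+\delta\sin\big((k-j)\tfrac\pi2+\delta\big).$$
These functions are smooth, uniformly on bounded sets, and $F_{kj}(U)=F_{jk}(-U)$. Because $|\Delta_j|=1$, up to terms of third order we have
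\begin{equation}\label{taylor}
F_{jj}(\delta,\zeta)=\delta^2+|\zeta|^2,\qquad F_{j,j+1}(\delta,\zeta)=-2\delta\langle\Delta_j,\zeta\rangle .
\end{equation}
Also $F_{j,j+2}\le0$ whenever $|\delta|\le\pi/2$.

We separate $Y$ from $Z$ in \eqref{lagrange}. If $k\ne j+2$, then $F_{jk}(0)=0$, so $F_{jk}(a+b)=F_{jk}(a)+F_{jk}(b)+O(|a||b|)$ on bounded sets. On these edges we replace $F_{jk}(U_w-U_v)$ by
$$F_{jk}(Y_w-Y_v)+F_{jk}(-Z_v)+F_{kj}(-Z_w).$$
By \eqref{tail}, the total error is at most a constant times
$$\int|Z||Y|+\big\langle|Z|,B(|Y|+|Z|)\big\rangle\le\epsilon t^2 .$$
Among the edges between opposite corners, we discard those that avoid $R$, which can only increase the sum. Those with both ends in $R$ have total weight at most $\langle\one_R,B\one_R\rangle=o(t^2)$. On those with exactly one end $v$ in $R$, we replace the term by $F_{j,j+2}(-Z_v)$. By \eqref{mixing} this costs at most a constant times $t|R|+\langle\one_R,B|U|\rangle=o(t^2)$. Altogether,
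\begin{equation}\label{split}
0\le\sum_{vw:\ k\ne j+2}F_{jk}(Y_w-Y_v)+\frac1n\sum_{v\in T}\sum_kb'_k(v)F_{jk}(-Z_v)+\epsilon t^2 .
\end{equation}

In the first sum we use \eqref{taylor} and $\sup|Y|\to0$, replace $u^c$ by $t\xi$, and pass to the limiting edge masses. The types outside $\Omega$ contribute $o(t^2)$. This sum is therefore
$$t^2\Big(\sum_{\inn}\sigma^0\big(|\nabla\xi|^2+|\nabla z|^2\big)-2\sum_j\sum_{(j)}\sigma^0\,\nabla\xi\,\langle\Delta_j,\nabla z\rangle+\epsilon\Big).$$
Recall that $\sigma^0_{xy}=\sigma_{xy}-\gamma\nu_x\nu_y$ within a class, and $\sigma^0=\sigma$ otherwise.

In the second sum, the term of a vertex $v\in T\setminus T_0$ is at most $O(u_v^2)$, by \eqref{taylor} and $F_{j,j+2}\le0$. By \eqref{bad} these vertices contribute at most $\epsilon t^2$. For a good vertex, \eqref{gain} gives
\begin{align*}
\sum_kb'_k(v)F_{jk}(-Z_v)&=\sum_kb'_k(v)\cos(k\pi/2-\theta_v)|P_k-q_v|^2-u_vr_v\\
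&\le\sum_k\beta_k(v)\cos(k\pi/2-\theta_v)|P_k-q_v|^2-\frac\gamma3u_v^2 .
\end{align*}
Dividing \eqref{split} by $t^2$ and using \eqref{bad}, \eqref{negative} and \eqref{margin}, we arrive at
$$0\le\Psi(P,z,q)-\gamma\sum_{\inn}\nu_x\nu_y|\nabla\xi|^2-\frac\gamma3\frac{\|u\one_T\|^2}{t^2}+\epsilon\le-\frac{\gamma c_1}{3}+O(1/K)+o(1).$$
This is false if $K$ and then $n$ are large. The limit is thus neither a point mass nor a square, which contradicts Step 1 and proves the claim.\\

\textbf{Conclusion.} The graph $G_{p_0}$ is contained in a copy of $G(n,p_0)$, which has isolated vertices with high probability. In both parts of the theorem we may therefore assume that $p\ge p_0$.

For $p\le p^*$, part (a) follows from the claim and Proposition \ref{random}. Since $p^*\mu>\mu_c$, Chernoff's bound shows that with high probability $G_{p^*}$ has minimum degree at least $\mu_c(n-1)$. The same is then true of all $G_p$ with $p\ge p^*$, and \eqref{dense} completes the proof of (a).

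For (b) we may assume that $0.68<\mu<\mu_c$. By the definition of $\mu_c$, some graph on $N$ vertices with minimum degree greater than $\mu(N-1)$ has a nonconstant local maximum. Add a loop at each vertex and merge vertices of equal phase. This gives a stable model on $\T$ with $W\le1$ and with degrees greater than $\mu$, and $\nu$ is not a point mass. The model is not a square either, by the cubic test of \cite{lz,ok2}: turning corner $j\in\{0,1,2,3\}$ by the angle $js$ would change the energy by $2JN^2(\sin3s-3\sin s)=-8JN^2\sin^3s$, which is positive for small $s<0$. Proposition \ref{class} provides a strictly stable model with nonconstant phase and connectivity greater than $\mu$. Take $G$ and $\eta$ from Proposition \ref{real}. By (R1), with high probability $\|B-A\|\le\eta$ for all $p\ge p_0$, and so each of these $G_p$ has a local maximum that is not global.
\end{proof}

\end{document}
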